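# A short proof that kPC, with two corrections, learns weakly additive noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tillman, Gretton and Spirtes state that their kPC algorithm recovers the equivalence class of a weakly additive noise model, given exact tests and the Markov, faithfulness and causal sufficiency assumptions. Their proof relies on the completeness of Meek's rules under background knowledge. We give a short proof that replaces this result with two elementary lemmas and imports only d-separation and the Verma–Pearl criterion. The proof applies to kPC with two corrections to its pseudocode, both presupposed by the original argument. Four-variable examples show that each is needed, so the statement is false for the pseudocode as printed. We make precise the assumption that additive noise does not point in the wrong direction, and show that our form of it is necessary for correctness under every search order.

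## 1 Introduction

Conditional independence determines a causal graph only up to Markov equivalence. Additive noise models [2] can direct further edges, because independent residuals are often available in one direction only. The weakly additive noise models of [1] combine the two sources of information. The main result there, Theorem 4.1, says that the kPC algorithm returns the mixed graph representing the resulting equivalence class, called the WAN-PDAG.

The published argument has two drawbacks. (i) Its hardest step, that every edge left undirected can point either way, is delegated to Meek's completeness theorems [4]. Their proofs analyze how each edge was directed and then construct orderings of join trees. (ii) It assumes that the search reaches every possible parent set and that its test decides noninvertibility. The printed pseudocode does neither.

We correct these two points in the pseudocode and prove the full conclusion directly, with no restriction on the graph and no parametric assumption. The key observation is that once Meek's first three rules are exhausted, an immorality spreads along undirected edges. An undirected component therefore cannot contain an immorality, and it can be reordered to give a chosen vertex any parent set that the search considers. This one fact shows both that the search accepts the right models and that it leaves the right edges undirected.

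Section 2 fixes notation; section 3 defines the models and gives the graphical argument; section 4 states the algorithm and proves the theorem; section 5 credits related work; section 6 gives the counterexamples; section 7 concludes.

## 2 Background

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$ of real random variables, all observed (*causal sufficiency*). Their distribution $P$ is assumed *Markov* and *faithful* to $G$: its conditional independences are exactly the d-separations of $G$ [3]. An *immorality* is a configuration $a\to b\leftarrow a'$ with $a,a'$ distinct and nonadjacent. By the Verma–Pearl criterion [5], the Markov equivalence class $[G]$ consists of the DAGs with the same skeleton and immoralities as $G$. Adjacency and cliques always refer to this skeleton.

A *partial orientation* of a DAG is a mixed graph $H$ obtained by making some edges undirected, none of which belongs to an immorality. Write $\mathrm{Pa}_H(v)=\{u:u\to v\}$ and $U_H(v)=\{u:u-v\}$. Meek's rules [4] replace $x-y$ by $x\to y$ in the following situations:

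- **R1.** $a\to x$, with $a,y$ nonadjacent.
- **R2.** $x\to a\to y$.
- **R3.** $x-a\to y$ and $x-a'\to y$, with $a,a'$ nonadjacent.
- **R4.** $x-a\to a'\to y$, with $a,y$ nonadjacent and $x,a'$ adjacent.

The rules are *sound*: they turn a partial orientation of a DAG $D$ into another partial orientation of $D$. Indeed, suppose $y\to x$ in $D$. In case R2 there is a cycle. In the other cases the acyclic graph $D$ has an immorality using an edge that is undirected in $H$, namely $a\to x\leftarrow y$ for R1 and R4, and $a\to x\leftarrow a'$ for R3.

We call $H$ *closed* if none of R1–R3 applies.

## 3 Weakly additive noise models

**Definition 3.1.** Let $\emptyset\ne W\subseteq V\setminus\{v\}$. The pair $\langle v,W\rangle$ is *additive* if $v=f(W)+\epsilon$ for a measurable $f$ and a noise $\epsilon$ independent of $W$. An additive pair is *noninvertible* if there is no additive pair $\langle u,T\rangle$ with $u\in W$ and $v\in T$. It is a *local model* if $W=\mathrm{Pa}_D(v)$ for some $D\in[G]$. Let $\Psi(D)$ be the set of noninvertible additive pairs of the form $\langle v,\mathrm{Pa}_D(v)\rangle$.

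We exclude $W=\emptyset$ because additivity is then vacuous. The proofs in sections 3 and 4 do not depend on this convention.

**Definition 3.2.** $\mathcal M=\langle G,\Psi(G)\rangle$ is a *weakly additive noise model* for $P$ if the following holds.

> **(W)** If $\langle v,W\rangle$ has the largest $|W|$ among the noninvertible local models at $v$, then $W=\mathrm{Pa}_G(v)$.

This expresses the assumption of [1] that additive noise does not appear only in a wrong direction. We read Definition 3.2 of [1] as its correctness proof uses it: *every* noninvertible local model belongs to $\Psi$, and so has the true parent set. Condition (W) asks this only of the largest ones, so it covers all those models.

Some such assumption is indispensable. With two variables and $\langle Y,\{X\}\rangle$ noninvertible, the distribution is also Markov and faithful to $Y\to X$. If both DAGs were admitted, one distribution would have two different WAN-PDAGs.

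**Definition 3.3.** The model $\langle D,\Psi(D)\rangle$ is *distribution-equivalent* to $\mathcal M$ if $D\in[G]$ and $\Psi(D)=\Psi(G)$. The *WAN-PDAG* of $\mathcal M$ has the skeleton of $G$, and its directed edges are those shared by all such $D$.

Let $F$ be the set of vertices that have a noninvertible local model. By (W), $\Psi(G)=\{\langle v,\mathrm{Pa}_G(v)\rangle:v\in F\}$. For $D\in[G]$, the set $\Psi(D)$ has no pair at a vertex outside $F$. The DAGs in Definition 3.3 therefore form the class

$$\mathcal C=\{D\in[G]:\ \mathrm{Pa}_D(v)=\mathrm{Pa}_G(v)\text{ for all }v\in F\}.$$

The rest of this section is purely graphical. An ordering of the vertices of an undirected graph is *perfect* if the earlier neighbors of each vertex form a clique. The first lemma is classical.

**Lemma 3.1.** *If a graph has a perfect ordering, then every clique $K$, listed in any order, begins a perfect ordering.*

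*Proof.* Use induction on the number of vertices, the empty graph being trivial. Let $z$ be last in a perfect ordering. Its neighbors form a clique $N$, and deleting $z$ leaves a perfect ordering.

If $z\notin K$, order the other vertices starting with $K$, and append $z$. If $z\in K$, then $K\subseteq N\cup\{z\}$. Order the other vertices starting with $N$, and replace that initial segment by a listing of the clique $N\cup\{z\}$ that starts with $K$. The later vertices are not adjacent to $z$, so their earlier neighbors are unchanged. ∎

A *candidate* at $v$ in $H$ is a set $W=\mathrm{Pa}_H(v)\cup S$, where $S\subseteq U_H(v)$ and each member of $S$ is adjacent to all other members of $W$. Equivalently, directing $S$ into $v$ creates no immorality. If $H$ is a partial orientation of $D$, then $\mathrm{Pa}_D(v)$ is a candidate. The next lemma gives a converse.

**Lemma 3.2.** *Let $H$ be a closed partial orientation of $G$, and let $W$ be a candidate at $v$. Then some $D\in[G]$ has $\mathrm{Pa}_D(v)=W$, and $\mathrm{Pa}_D(x)=\mathrm{Pa}_G(x)$ whenever $U_H(x)=\emptyset$.*

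*Proof.* Let $B$ consist of $v$ and all vertices joined to it by undirected paths in $H$. Let $A$ be the set of vertices outside $B$ with a child in $B$. If $a\to b-c$ in $H$, then $a$ and $c$ are adjacent by R1, and $c\to a$ is excluded by R2. Thus

$$a\to b-c\quad\Longrightarrow\quad a\to c\ \text{ or }\ a-c. \tag{1}$$

*(i) Each $a\in A$ is a parent of every vertex of $B$.* No undirected edge joins $a$ to $B$. So (1) carries an arrow from $a$ along every undirected path in $B$.

*(ii) No immorality of $G$ lies within $B$.* Suppose $a\to b\leftarrow a'$ is an immorality with $b\in B$, and let $b-c$. Apply (1) to $a$ and to $a'$. If both of their edges to $c$ were undirected, R3 would apply. If exactly one were, R1 would apply. Hence $a\to c\leftarrow a'$ is again an immorality. Repeating this along undirected paths makes $a$ a parent of every vertex of $B$, so $a\notin B$.

*(iii) Reorder $B$.* By (ii), a topological order of $G$ restricts to a perfect ordering of $B$. Also by (ii), $\mathrm{Pa}_H(v)\cap B$ is a clique, and since $W$ is a candidate, so is $(W\cap B)\cup\{v\}$. Lemma 3.1 gives a perfect ordering of $B$ that starts with $W\cap B$, followed by $v$. Obtain $D$ from $G$ by directing all edges within $B$ according to this ordering.

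Then $\mathrm{Pa}_D(v)=A\cup(W\cap B)=W$, and vertices outside $B$ keep their parents. A vertex $x$ with $U_H(x)=\emptyset$ is outside $B$ unless $B=\{x\}$, in which case $D=G$.

A directed cycle in $D$ could neither stay within $B$ nor avoid $B$. It would therefore contain a path from some $b\in B$ to some $a\in A$ that meets $B$ only in $b$. This path is also in $G$, where the edge $a\to b$ from (i) closes a cycle. So $D$ is acyclic.

Finally, in both $G$ and $D$, the parents of a vertex of $B$ consist of $A$ and a clique in $B$. By (i), its nonadjacent pairs of parents are exactly the nonadjacent pairs in $A$. So the immoralities agree, and $D\in[G]$. ∎

**Theorem 3.1.** *Assume (W). Suppose $H$ is a closed partial orientation of every DAG in $\mathcal C$, and no undirected edge of $H$ meets $F$. Then $H$ is the WAN-PDAG of $\mathcal M$.*

*Proof.* The directed edges of $H$ are shared by all of $\mathcal C$. Given $u-v$, Lemma 3.2 with $W=\mathrm{Pa}_H(v)$ yields a member of $\mathcal C$ containing $v\to u$. Exchanging $u$ and $v$ yields one containing $u\to v$. ∎

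## 4 The Kernel PC (kPC) algorithm

We assume exact answers to the tests of conditional independence and of additivity, so the kernel statistics and regression estimates of [1] play no role.

The first stage is the PC algorithm [3]. Starting from the complete graph, it deletes $x-y$ on finding that $x$ and $y$ are independent given some set of other current neighbors of $x$, or of $y$. It continues until no such set is untried. For each remaining $x-z-y$ with $x,y$ nonadjacent, it directs $x\to z\leftarrow y$ if $z$ is not in the separating set found. It then applies Meek's rules until none applies.

The second stage updates the resulting graph $H$ by visiting vertices.

> **Visit to a vertex $v$ with $U_H(v)\neq\emptyset$.**
> 1. Test the candidates $W$ at $v$ in order of decreasing size. A candidate *passes* if $\langle v,W\rangle$ is additive and noninvertible.
> 2. At the first $W$ that passes, if any, direct the undirected edges at $v$ so that its parent set is $W$. Apply Meek's rules until none applies, and end the visit.

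This is lines 4–15 of Algorithm 2 in [1], with two corrections.

**(a) The case $S=\emptyset$ is included.** The printed loop stops at $|S|=1$. The proof of Lemma 4.2 in [1] assumes that the loop reaches the set of parents not yet identified, and that set may be empty.

**(b) The test follows the definition of noninvertibility.** The printed test omits already identified parents when checking independence of residuals. It also seeks reverse models only for $u\in S$, and only among the current possible parents of $u$. The proof of Lemma 4.1 in [1] treats it as the full test.

A *schedule* is a finite sequence of visits that includes every vertex which still has an undirected edge at the end. One sweep through $V$ is a schedule. So are the rounds $s=1,2,\dots$ of [1], reading line 3 there as a work list that picks up updated vertices. After round $s$, every vertex with between $1$ and $s$ undirected edges has been visited, and the rounds stop only when no vertex has more.

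**Theorem 4.1.** *Let $\mathcal M$ be a weakly additive noise model for $P$, in the sense of (W). Assume the Markov condition, faithfulness, causal sufficiency and exact tests. Then kPC with corrections (a) and (b) returns the WAN-PDAG of $\mathcal M$, for every schedule and every way of breaking ties.*

*Proof.* Adjacent vertices of $G$ are never d-separated, so PC deletes no true edge. If $x,y$ are nonadjacent and $y$ is later in a topological order, they are d-separated by $\mathrm{Pa}_G(y)$. This set remains among the neighbors of $y$, so PC deletes $x-y$. A set separating $x$ and $y$ blocks each path $x-z-y$, so it omits $z$ exactly when $z$ is a collider on that path. PC thus finds the skeleton and the immoralities. By soundness of the rules, the first stage ends with a closed partial orientation of every DAG in $[G]$.

We claim that after each visit, $H$ is still a closed partial orientation of every DAG in $\mathcal C$. By Lemma 3.2, a candidate that passes at $v$ is a noninvertible local model. If $v\notin F$, none passes and nothing changes. If $v\in F$, then by (W) the candidate $\mathrm{Pa}_G(v)$ passes, and every other candidate that passes is smaller. The visit therefore directs all edges at $v$ as in $G$, and hence as in every member of $\mathcal C$. Soundness of the rules proves the claim.

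A visited vertex of $F$ keeps no undirected edge, so by the definition of a schedule no undirected edge meets $F$ at the end. Theorem 3.1 applies. ∎

This completes the proof of the main theorem. It also shows that R4 may be omitted and that no vertex needs a second visit.

The full reverse search in (b) can be expensive. If no local model is invertible, the narrower search of [1] may be kept, with residuals tested against all regressors. Every additive candidate is then noninvertible by Lemma 3.2, so neither search rejects it.

Condition (W) cannot be weakened in Theorem 4.1.

**Proposition 4.1.** *If (W) fails and the other assumptions of Theorem 4.1 hold, then for some schedule and tie-breaking the corrected algorithm directs an edge against $G$.*

*Proof.* Take a largest noninvertible local model $\langle v,W\rangle$ at some $v$, with $W=\mathrm{Pa}_D(v)\ne\mathrm{Pa}_G(v)$ and $D\in[G]$. The first stage gives a partial orientation of both $D$ and $G$. So $W$ is a candidate and $U_H(v)\neq\emptyset$. No larger candidate passes, by Lemma 3.2. Visit $v$ first, and test $W$ first among the candidates of its size. All edges at $v$ become directed, with the wrong parent set. ∎

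## 5 Related research

The models, the algorithm and the intended theorem are due to Tillman, Gretton and Spirtes [1]. Their argument invokes Theorems 3 and 4 of Meek [4]. Venkateswaran and Perković [6] generalize the latter, also using join trees, and report correcting an error in its original proof.

Theorem 3.1 is not new as a graphical fact. The class $\mathcal C$ is the equivalence class for observational data together with single-vertex interventions on $F$. Hauser and Bühlmann [7] characterize such classes through chain graphs, chordal components and strongly protected arrows, extending [8]. Wang, Qin and Zhou [9] give complete rules for knowledge of all edge directions at a vertex, allowing latent variables.

The ingredients also have precedents. Lemma 3.1 is a standard property of chordal graphs, usually obtained by maximum cardinality search [10]. The set $B$ is a *bucket* of Perković [11] and a *B-component* of Fang et al. [12]. Theorem 1 of [12] includes common outside parents and chordality in its characterization of maximally oriented graphs. The local checks in (1) and step (ii) are of the kind used in Meek's Lemma 1. For the graph of a whole Markov equivalence class, the identification of candidates with possible parent sets is Lemma 3.1 of Maathuis, Kalisch and Bühlmann [13]. Fang and He [14] give a criterion under general background knowledge.

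The simplification here comes from asking less of the reordered DAG. Lemma 3.2 does not require $D$ to keep the arrows of $H$ inside $B$. Membership in $\mathcal C$ needs only the parents at $F$, and those are untouched. We therefore never examine which rule directed an edge, prove that $H$ is a chain graph, or fit an ordering to prescribed arrows.

## 6 Counterexamples

Let $G$ have vertices $X_1,\dots,X_4$ and all edges $X_i\to X_j$ with $i<j$, except $X_1\to X_2$. Its only d-separation is that of $X_1$ and $X_2$ by the empty set. The first stage leaves only $X_3-X_4$ undirected.

**Example 6.1 (the printed algorithm fails, and (a) is needed).** Let $X_1,X_2,\epsilon_3,\epsilon_4$ be independent standard exponential variables, and set

$$X_3=\sqrt{X_1^2+X_2^2}+\epsilon_3,\qquad X_4=(X_1+X_2+X_3)(1+\epsilon_4).$$

The density is positive exactly on the convex cone

$$x_1,x_2>0,\qquad x_3>\sqrt{x_1^2+x_2^2},\qquad x_4>x_1+x_2+x_3.$$

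For each edge $X_i\to X_j$, the lower end of the range of $X_j$, given $X_i$ and any other variables, strictly increases with $x_i$. Given $X_1$ and at least one of $X_3,X_4$, the upper end of the range of $X_2$ strictly decreases with $x_1$. So the distribution is faithful.

Additivity requires the conditional distributions to be translates of one another. This fails in the following cases.

- For $\langle X_i,T\rangle$ with $T$ containing a child of $X_i$, the conditional range is a bounded interval. Its length doubles when the given values are doubled.
- For $\langle X_4,T\rangle$, the conditional variance is at least $X_i^2$ for each $X_i\in T$, so it is not constant.
- For $\langle X_3,\{X_1\}\rangle$, the conditional range starts at $x_1$, but $E[X_3-x_1\mid X_1=x_1]$ strictly decreases. The same holds with $X_2$ in place of $X_1$.

The pairs $\langle X_1,\{X_2\}\rangle$ and $\langle X_2,\{X_1\}\rangle$ invert each other. Hence $\langle X_3,\{X_1,X_2\}\rangle$ is the only noninvertible additive pair of any kind. It has the true parent set, so the model assumption holds and the WAN-PDAG contains $X_3\to X_4$.

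Without (a), the only pairs tested are $\langle X_3,\{X_1,X_2,X_4\}\rangle$ and $\langle X_4,\{X_1,X_2,X_3\}\rangle$. Neither is additive, and both also fail the weaker printed test against $S$ alone. The first residual is not almost surely zero and is bounded in absolute value by $X_4$, which can be arbitrarily small. So it depends on $X_4$. The second residual is $R=(X_1+X_2+X_3)(\epsilon_4-1)$, which depends on $X_3$ because $E[R^2\mid X_3]\ge X_3^2$. The edge therefore remains undirected.

**Example 6.2 ((b) is needed).** Once $S=\emptyset$ is allowed, testing the residual against $S$ alone is vacuous. Suppose then that residuals are tested against all regressors, but the narrower reverse search is kept. Let $X_1,X_2,\epsilon_3,\epsilon_4$ be independent standard normal variables, and set

$$X_3=X_1+X_2+\epsilon_3,\qquad X_4=2X_1+2X_2+X_3+tX_3^2+\epsilon_4.$$

At $t=0$, direct calculation shows that the only vanishing covariance or partial covariance is $\mathrm{Cov}(X_1,X_2)$, so the distribution is faithful. Each conditional independence is an identity between marginal densities, and these densities are continuous in $t$ and in their arguments. Faithfulness therefore persists for small $t>0$. Fix such a $t$.

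The vector $(X_1,X_2,X_3,X_4-tX_3^2)$ is Gaussian, so $\langle X_1,\{X_2,X_3,X_4\}\rangle$ is additive. Every local model has $X_1$ among its regressors and is thus invertible. So (W) holds with $F=\emptyset$, and the WAN-PDAG contains $X_3-X_4$.

The pair $\langle X_4,\{X_1,X_2,X_3\}\rangle$ is additive, and the only reverse pair examined by the narrower search is $\langle X_3,\{X_1,X_2,X_4\}\rangle$. The corresponding log conditional density of $X_3$ at $x$ is

$$-\tfrac12t^2x^4-tx^3+\big(t(x_4-2x_1-2x_2)-1\big)x^2+\text{terms of degree at most one}.$$

A nonzero translation changes the cubic coefficient, whereas changing $x_4$ fixes it and changes the quadratic one. The reverse pair is therefore not additive. The search directs $X_3\to X_4$, and its output is not the WAN-PDAG.

## 7 Conclusion

Under (W), the usual causal assumptions and exact tests, kPC with two corrections returns the WAN-PDAG under any schedule. The proof rests on one reordering lemma and uses no completeness theorem for orientation rules. The statement fails without the corrections, and (W) is exactly the condition needed for correctness under every schedule and tie-breaking.

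## References

[1] R. E. Tillman, A. Gretton and P. Spirtes. Nonlinear directed acyclic structure learning with weakly additive noise models. *NIPS 22*, 1847–1855, 2009.

[2] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2008.

[3] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. 2nd edition, MIT Press, 2000.

[4] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995. arXiv:1302.4972.

[5] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[6] A. Venkateswaran and E. Perković. Towards complete causal explanation with expert knowledge. arXiv:2407.07338.

[7] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

[8] S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 1997.

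[9] T.-Z. Wang, T. Qin and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS 35*, 2022.

[10] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 1984.

[11] E. Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. *UAI*, 2020. arXiv:1910.02997.

[12] Z. Fang, R. Zhao, Y. Liu and Y. He. On the representation of pairwise causal background knowledge and its applications in causal inference. *JMLR* 26, 2025. arXiv:2207.05067.

[13] M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics* 37, 2009.

[14] Z. Fang and Y. He. IDA with background knowledge. *UAI*, 2020.
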